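\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{One Look Suffices: A Short Proof of the\\
AV-AIVAT Stopping-Time Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evaluator who plays games until a confidence interval is narrow enough needs
to know how long that will take. Li, Chen, and Huang answer this for the
Empirical-Bernstein Confidence Sequence (EB-CS) in their AV-AIVAT protocol with
a three-part theorem: a deterministic floor, a high-probability upper bound, and
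a lower bound for every valid confidence sequence. Their proof uses two
time-uniform concentration estimates and quotes the sequential information
inequality. We prove the whole theorem without these tools. The upper bound
comes from the law of large numbers, applied to the width at a single
deterministic time. The lower bound comes from one application of Jensen's
inequality. The argument also allows any constant above $2$ in place of the
original $8$. The same one-look method proves their variance-regret theorem in a
few lines.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Every game played to evaluate an agent has a price, so an evaluation should end
once its estimate is precise enough. The AV-AIVAT protocol of Li, Chen, and
Huang \cite{lch} reduces the variance of each payoff with AIVAT corrections
\cite{aivat} and monitors a confidence sequence (CS) for the mean. Their main
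theorem \cite[Theorem~1]{lch} bounds the number of games that the bet-capped
EB-CS needs to reach half-width $\eps$. For payoffs in $[-B,B]$ with variance
$\sigma^2$, it identifies two costs, of orders $B/\eps$ and $\sigma^2/\eps^2$.
Variance reduction lowers only the second.

The proof in \cite{lch} prompts three questions. Must the empirical variance be
controlled at all times? How much information theory does the lower bound need?
Do the answers also simplify the analysis of online value learning?

\textbf{First, one look is enough for the upper bound.} Coverage has to hold at
all times, but to show that a procedure has stopped by time $n$ we need only its
width at time $n$. With a suitable constant bet, that width divided by $\eps$
tends to $1/8+1/2$ at the deadline claimed by the theorem. Since the limit is
less than one, the deadline is met.

\textbf{Second, one use of Jensen's inequality is enough for the lower bound.}
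We score the final interval by $(1-\alpha)/\alpha$ if its center is positive and
by the reciprocal otherwise. Under the law with negative mean, this score has
expectation at most one. Under the law with positive mean, its expected
logarithm is at least the numerator of the required bound. Jensen's inequality
connects the two facts.

\textbf{Third, one look also handles variance regret.} The regret term in
\cite[Theorem~2]{lch} tends to zero under that theorem's hypotheses. It
therefore suffices to inspect the width at a fixed multiple of the oracle
horizon.

\paragraph{Contributions.}
\begin{itemize}
\item We give a complete proof of the stopping-time characterization
  (Theorem~\ref{thm:main}). Beyond elementary calculation, it uses only the law
  of large numbers, Fubini's theorem, and Jensen's inequality.
\item We obtain the constant $2+o(1)$ in the upper bound at no extra cost
  (Remark~\ref{rem:more}). An optional moment calculation makes the threshold on
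  $\eps$ explicit (Proposition~\ref{prop:threshold}).
\item We give a short proof of the variance-regret theorem
  (Theorem~\ref{thm:regret}) that does not need a monotone regret bound.
\end{itemize}

\section{Related Work}
\label{sec:related}

Both theorems proved here are due to Li, Chen, and Huang, and theirs are the only
earlier proofs we know. We keep their argument for the floor, their pair of
two-point laws, and their idea of deciding by the sign of the final center. The
tools that replace the remaining steps are classical, and we record their origins
below.

\paragraph{Empirical-Bernstein widths.}
The EB-CS was constructed by Waudby-Smith and Ramdas \cite[Theorem~2]{wsr},
building on Howard et al.\ \cite{howard}. For data-driven bets tuned to a sample
size $n$, they show that the half-width is almost surely asymptotic to
$\sigma\sqrt{2\log(2/\alpha)/n}$; see \cite[Section~E.3]{wsr} and
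\cite[Fact~3.1]{sr}. This is the closest precedent for our upper bound, and our
constant $2$ is the one in their limit. Ramdas and Martinez-Taboada
\cite[Section~2.2]{rmt} make a similar strong-law calculation for a bet chosen
from a pilot sample. Theorem~\ref{thm:main} asks for a constant, deterministic
bet, and for such a bet the calculation reduces to one identity.

\paragraph{Fixed-width stopping.}
Deducing the size of a stopping time from the consistency of a variance estimate
goes back at least to Chow and Robbins \cite{cr}. Mnih, Szepesv\'ari, and
Audibert \cite{msa} give finite-sample bounds for empirical-Bernstein stopping
rules. Hart and C\^irstoiu \cite{hc} give high-probability stopping-time bounds
for plug-in confidence sequences and study bets tuned to the target accuracy.
These rules learn the variance from data, which Theorem~\ref{thm:main} does not
require.

\paragraph{Lower bounds for sequential tests.}
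The inequality quoted in \cite{lch} is Wald's lower bound on the expected sample
size of a sequential test \cite{wald}. Short modern proofs use conditional Jensen
inequalities \cite{kcg} or data processing \cite{gms}. Shekhar and Ramdas
\cite[Proposition~5.4]{sr} give an information lower bound of this type for the
time at which a CS reaches a given width. For symmetric Bernoulli laws,
Pabbaraju, Valiant, and Verma \cite{pvv} give a geometric proof that the
sequential probability ratio test is optimal.

Our proof shares two identities with Wald's, namely his equation for a stopped
sum and the change of measure at a stopping time. We prove both. Our Jensen step
is the easy half of the Donsker--Varadhan formula \cite{dv}, familiar as the fact
that relative entropy bounds the expected logarithm of an e-value \cite{rw}. The
saving comes from choosing an e-value whose logarithm gives the required constant
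directly.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Sequential evaluation}

The evaluator observes payoffs $Y_1,Y_2,\dots$ with mean $\mu$. After game $t$, a
rule computes an interval $[\widehat\mu_t\pm w_t]$ from $Y_1,\dots,Y_t$ and,
optionally, an independent random seed with a fixed distribution. The rule is a
\emph{valid CS} under a given law if, with probability at least $1-\alpha$, all
of its intervals contain $\mu$. We write
\[
 \tau(\eps)=\inf\{t\ge1:w_t\le\eps\},\qquad L=\log(2/\alpha).
\]

\subsection{The EB-CS on the payoff scale}

Let $|Y_s|\le B$, and let $\lambda_s\in[0,1/2]$ be predictable bets. The EB-CS of
\cite{lch} has half-width
\[
 w_t=2B\,\frac{L+\sum_{s\le t}4(Z_s-\widetilde m_{s-1})^2\psi_E(\lambda_s)}
              {\sum_{s\le t}\lambda_s},
\]
where $Z_s=(Y_s+B)/(2B)$, $\widetilde m_{s-1}=(\frac12+\sum_{j<s}Z_j)/s$, and
$\psi_E(\lambda)=(-\log(1-\lambda)-\lambda)/4$. As in the proofs of \cite{lch},
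the half-width is measured before the interval is clipped to the payoff range. We
read a zero denominator as $w_t=\infty$, and write $\tau_{\mathrm{EB}}(\eps)$ for
the stopping time.

The rescaling is easily removed. Set
\[
 m_s=\frac{Y_1+\dots+Y_{s-1}}{s},\qquad
 h(\lambda)=\frac12+\frac{\lambda}{3}+\frac{\lambda^2}{4}+\cdots.
\]
Then $Z_s-\widetilde m_{s-1}=(Y_s-m_s)/(2B)$ and
$4\psi_E(\lambda)=\lambda^2h(\lambda)$, so
\begin{equation}
\label{eq:width}
 w_t=\frac{2BL+\frac1{2B}\sum_{s\le t}\lambda_s^2\,h(\lambda_s)\,(Y_s-m_s)^2}
          {\sum_{s\le t}\lambda_s}.
\end{equation}
This formula is the only property of the EB-CS that we use.

\section{Theory}
\label{sec:theory}

We state both theorems of \cite{lch} with their original hypotheses and
conclusions, and describe how each is proved. The complete proofs are in
Appendices~\ref{app:stopping} and~\ref{app:online}.

\subsection{How Many Games? The Stopping-Time Characterization}

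\begin{theorem}[Stopping time of the EB-CS; {\cite[Theorem~1]{lch}}]
\label{thm:main}
Let $0<\alpha<1/2$, and let the payoffs be i.i.d.\ in $[-B,B]$ with variance
$\sigma^2>0$.
\begin{enumerate}
\item Every predictable choice of bets has
  $\tau_{\mathrm{EB}}(\eps)\ge4BL/\eps$.
\item Let $\delta\in(0,1)$. There is an $\eps_0>0$, determined by $\delta$ and
  the payoff law, such that for each $\eps<\eps_0$ some constant bet
  $\lambda_\eps$, determined by $(\eps,\sigma,B)$, achieves
  \[
   \Prob\left(\tau_{\mathrm{EB}}(\eps)\le
   8\max\left\{\frac{BL}{\eps},\frac{\sigma^2L}{\eps^2}\right\}\right)
   \ge1-\delta.
  \]
\item Suppose that $\eps\le\sigma/(2\sqrt3)$ and that
  $a=\sqrt{\sigma^2+4\eps^2}$ is at most $B$. The set $\{-a,a\}$ carries two laws
  with variance $\sigma^2$ and means $\pm2\eps$. For i.i.d.\ payoffs from at
  least one of them, any CS that is valid under both has
  \[
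   \E[\tau(\eps)]\ge
   \frac{(1-2\alpha)\log\frac{1-\alpha}{\alpha}}
        {\frac{2\eps}{a}\log\frac{a+2\eps}{a-2\eps}}.
  \]
  With $\alpha$ fixed, the right side is
  $\Omega(\sigma^2\log(1/\alpha)/\eps^2)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof mechanisms.}
Part 1 drops a nonnegative sum from \eqref{eq:width}. For Part 2, the bet
$\lambda_\eps=2B\eps/\sigma^2$ turns \eqref{eq:width} into
\begin{equation}
\label{eq:onelook}
 \frac{w_n}{\eps}
 =\frac{\sigma^2L}{n\eps^2}+h(\lambda_\eps)\,\frac{q_n}{\sigma^2},
 \qquad q_n=\frac1n\sum_{s\le n}(Y_s-m_s)^2.
\end{equation}
At $n=\lfloor8\sigma^2L/\eps^2\rfloor$, the two terms tend to $1/8$ and $1/2$ as
$\eps\to0$. For Part 3, we multiply the score of Section~\ref{sec:intro} by the
likelihood ratio at the stopping time. The product has mean at most one, so its
logarithm has mean at most zero. Expanding that logarithm gives the bound.

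\begin{remark}[What the proof adds]
\label{rem:more}
Part 2 is proved with the deadline $c\sigma^2L/\eps^2$ for any fixed $c>2$, where
$\eps_0$ may depend on $c$. Part 3 is proved under each of the two laws.
\end{remark}

Theorem~\ref{thm:main} leaves the threshold unspecified. Using Markov's
inequality in place of the law of large numbers supplies a value.

\begin{proposition}[An explicit threshold]
\label{prop:threshold}
Part 2 of Theorem~\ref{thm:main} holds with $\lambda_\eps=2B\eps/\sigma^2$ and
$\eps_0=\delta\sigma^3/(16B^2)$.
\end{proposition}

\subsection{Online Value Functions: No Asymptotic Delay}

When the AIVAT value function is refitted between games, the payoffs are no
longer identically distributed. Let $\sigma_s^2$ be the conditional variance of
$Y_s$ given the past, and put $\overline\sigma_t^2=t^{-1}\sum_{s\le t}\sigma_s^2$.
Let $\sigma_\star^2>0$ be the variance attained by a comparator value function.
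Here $w_t$ is the half-width of any procedure that obeys the following model,
taken from \cite[Assumption~1]{lch}.

\begin{assumption}[Width model]
\label{ass:width}
There is a deterministic, positive, slowly varying sequence $g_t$ such that, as
$t\to\infty$ with $n=\lfloor ut\rfloor$,
\[
 w_n^2=\frac{\overline\sigma_n^2\,g_n}{n}\,(1+o_{\Prob}(1)),
 \qquad \frac{g_n}{g_t}\to1,
\]
uniformly in $u\in[1,2]$. The oracle horizon $\tau^\star=\tau^\star(\eps)$ is a
deterministic integer that solves $\eps^2=\sigma_\star^2g_t/t$ asymptotically.
That is, $\tau^\star\to\infty$ and
$\sigma_\star^2g_{\tau^\star}/\tau^\star\sim\eps^2$ as $\eps\to0$.
\end{assumption}

\begin{theorem}[No delay under sublinear regret; {\cite[Theorem~2]{lch}}]
\label{thm:regret}
Let Assumption~\ref{ass:width} hold. Let $R_t=o(t)$ be deterministic,
nonnegative, and nondecreasing, with
$\sum_{s\le t}(\sigma_s^2-\sigma_\star^2)\le R_t$ for all $t$. Then the
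probability of
\[
 \tau(\eps)\le\tau^\star
 \left(1+\frac{2R_{2\tau^\star}}{\sigma_\star^2\tau^\star}+o(1)\right)
\]
tends to one as $\eps\to0$.
\end{theorem}

\paragraph{Proof mechanism.}
For fixed $u\in(1,2]$, the squared half-width at time $\lfloor u\tau^\star\rfloor$
is at most $\eps^2(1/u+o_{\Prob}(1))$, so the procedure has stopped by then with
probability tending to one. We then let $u$ decrease to one slowly. Monotonicity
of $R_t$ and uniformity in $u$ are not used.

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:compare} compares the arguments step by step. Part 1 was already a
single line and is unchanged.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}p{0.11\textwidth}p{0.49\textwidth}p{0.32\textwidth}@{}}
\toprule
Result & Proof in \cite{lch} & Proof here\\
\midrule
Part 2 &
Concentration of the running mean with a union bound over time; a martingale
decomposition of the variance proxy; a time-uniform Hoeffding bound; two cases
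for the bet &
Identity \eqref{eq:onelook} and the law of large numbers\\
\addlinespace
Part 3 &
Reduction to a test; Wald's information inequality, quoted without proof &
The same reduction; two one-line identities; one Jensen step\\
\addlinespace
Theorem~\ref{thm:regret} &
A candidate time that depends on the regret; a quantitative gap estimate; two
cases comparing the gap with the remainder &
The width at time $\lfloor u\tau^\star\rfloor$, then $u\downarrow1$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the original proofs and of the present ones.}
\label{tab:compare}
\end{table}

The largest saving is in Part 2. The maximum in that statement suggests two
regimes, but its second entry is the larger one whenever $\eps<\sigma^2/B$, and
the threshold may depend on the law. Only one regime therefore needs a proof. The
argument is also lighter than the limiting-width analysis in \cite{wsr}, whose
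bets are random and vary with both the game and the horizon. A constant bet
factors out of both sums in \eqref{eq:width}.

In Part 3 the saving over the standard proofs of Wald's inequality is smaller.
Those proofs compare the expected log-likelihood ratio with the binary relative
entropy of the actual decision probabilities. They then use monotonicity of that
entropy in each argument to pass to the nominal level $\alpha$. Our score is
built from $\alpha$, so the decision probabilities enter only through two linear
inequalities. We need no conditioning on the decision, no data processing, no
properties of relative entropy, and no special case for zero error probabilities.

Our scope is the two stopping-time theorems. The coverage propositions and
experiments of \cite{lch} are not used or revisited. As in \cite{lch}, the upper
bound concerns a bet that is allowed to know the variance.

\section{Conclusion}

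The stopping-time guarantees of AV-AIVAT need no time-uniform concentration. Both
upper bounds follow from the width at one deterministic time, and the lower bound
for all valid confidence sequences follows from the concavity of the logarithm.

\appendix

\section{Proofs for the Stopping-Time Characterization}
\label{app:stopping}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part 1.}
The numerator of \eqref{eq:width} is at least $2BL$ and its denominator is at
most $t/2$. Thus $w_t\ge4BL/t$, and $w_t\le\eps$ requires $t\ge4BL/\eps$.

\paragraph{Part 2.}
By the strong law of large numbers, $m_s\to\mu$ and
$n^{-1}\sum_{s\le n}(Y_s-\mu)^2\to\sigma^2$ almost surely. Since $Y_s$, $m_s$,
and $\mu$ lie in $[-B,B]$,
\begin{equation}
\label{eq:center}
 \bigl|(Y_s-m_s)^2-(Y_s-\mu)^2\bigr|\le4B\,|m_s-\mu|.
\end{equation}
The right side tends to zero, so averaging over $s\le n$ gives $q_n\to\sigma^2$
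almost surely.

Take $\lambda_\eps=2B\eps/\sigma^2$, which is at most $1/2$ for small $\eps$. Fix
$c>2$ and let $n=\lfloor c\sigma^2L/\eps^2\rfloor$. As $\eps\to0$ we have
$n\to\infty$ and $h(\lambda_\eps)\to1/2$. By \eqref{eq:width}, almost surely,
\[
 \frac{w_n}{\eps}
 =\frac{2BL}{n\lambda_\eps\eps}+\frac{\lambda_\eps h(\lambda_\eps)\,q_n}{2B\eps}
 =\frac{\sigma^2L}{n\eps^2}+h(\lambda_\eps)\,\frac{q_n}{\sigma^2}
 \;\longrightarrow\;\frac1c+\frac12<1.
\]
Hence
$\Prob(\tau_{\mathrm{EB}}(\eps)\le c\sigma^2L/\eps^2)\ge\Prob(w_n\le\eps)\to1$.
The choice $c=8$ proves Part 2.

\paragraph{Part 3: the laws and the score.}
Put
\[
 x=\frac{2\eps}{a}\in(0,1),\qquad r=\frac{1+x}{1-x},\qquad
 k=\frac{1-\alpha}{\alpha}>1.
\]
Under $\Prob_\pm$, let $Y_s=a\xi_s$, where the $\xi_s\in\{-1,1\}$ are i.i.d.\
with mean $\pm x$. The payoffs have mean $\pm2\eps$ and variance
$a^2-4\eps^2=\sigma^2$. Writing $\tau=\tau(\eps)$, we must show that
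\begin{equation}
\label{eq:goal}
 (x\log r)\,\E_+[\tau]\ge(1-2\alpha)\log k,
\end{equation}
and we may assume $\E_+[\tau]<\infty$.

Let $U=1$ if $\tau<\infty$ and $\widehat\mu_\tau>0$, and let $U=-1$ otherwise. If
$U=1$, the final interval misses $-2\eps$. If $U=-1$ and $\tau<\infty$, it misses
$2\eps$. Validity gives $\Prob_-(U=1)\le\alpha$ and $\Prob_+(U=-1)\le\alpha$, so
\begin{equation}
\label{eq:score}
 \E_+[U]\ge1-2\alpha,\qquad
 \E_-[k^U]\le\alpha k+\frac{1-\alpha}{k}=1.
\end{equation}

\paragraph{Part 3: the Jensen step.}
Let $S_t=\xi_1+\dots+\xi_t$. The event $\{\tau\ge s\}$ is independent of $\xi_s$,
and $\sum_s\Prob_+(\tau\ge s)=\E_+[\tau]<\infty$. By Fubini's theorem,
\begin{equation}
\label{eq:sum}
 \E_+[S_\tau]=\sum_{s\ge1}\E_+\bigl[\xi_s\ind\{\tau\ge s\}\bigr]=x\,\E_+[\tau].
\end{equation}
The probability of a string $\xi_1,\dots,\xi_t$ under $\Prob_-$ is $r^{-S_t}$
times its probability under $\Prob_+$. That string and the seed determine
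$k^U\ind\{\tau=t\}$. Summing over $t$ and using \eqref{eq:score},
\begin{equation}
\label{eq:change}
 \E_+\bigl[k^Ur^{-S_\tau}\bigr]
 =\sum_{t\ge1}\E_-\bigl[k^U\ind\{\tau=t\}\bigr]\le1.
\end{equation}
Now \eqref{eq:score}, \eqref{eq:sum}, Jensen's inequality, and \eqref{eq:change}
give
\[
 (1-2\alpha)\log k-(x\log r)\,\E_+[\tau]
 \;\le\;\E_+\bigl[\log(k^Ur^{-S_\tau})\bigr]
 \;\le\;\log\E_+\bigl[k^Ur^{-S_\tau}\bigr]\;\le\;0.
\]
This is \eqref{eq:goal}. Negating the payoffs and the intervals gives the same
bound under $\Prob_-$.

\paragraph{Part 3: the order.}
The hypothesis $\eps\le\sigma/(2\sqrt3)$ says that $x\le1/2$. Therefore
\[
 x\log r\le x(r-1)=\frac{2x^2}{1-x}\le4x^2\le\frac{16\eps^2}{\sigma^2}.
\]
The lower bound is thus at least $(1-2\alpha)\sigma^2(\log k)/(16\eps^2)$, which
has the stated order for fixed $\alpha<1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}}

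Let $\eps\le\delta\sigma^3/(16B^2)$ and $n=\lfloor8\sigma^2L/\eps^2\rfloor$.
Since $\sigma\le B$ and $L>1$, we have $\lambda_\eps\le1/8$ and
$\sigma^2L/\eps^2\ge1$. Consequently
\[
 h(\lambda_\eps)\le\frac{1}{2(1-\lambda_\eps)}\le\frac47,\qquad
 n\ge\frac{7\sigma^2L}{\eps^2},\qquad \sqrt n\ge\frac{2\sigma}{\eps}.
\]
By \eqref{eq:onelook}, the event $q_n\le3\sigma^2/2$ implies
$w_n/\eps\le1/7+6/7=1$.

To bound the probability of its complement, note that
\[
 \E\bigl[(m_s-\mu)^2\bigr]=\frac{(s-1)\sigma^2+\mu^2}{s^2}\le\frac{B^2}{s},
 \qquad
 \Var\bigl((Y_1-\mu)^2\bigr)\le4B^2\sigma^2\le4B^4.
\]
Inequality \eqref{eq:center} and the Cauchy--Schwarz inequality yield
\[
 \E|q_n-\sigma^2|
 \le\frac{2B^2}{\sqrt n}+\frac{4B^2}{n}\sum_{s\le n}\frac1{\sqrt s}
 \le\frac{10B^2}{\sqrt n}.
\]
By Markov's inequality,
\[
 \Prob\left(q_n>\frac{3\sigma^2}{2}\right)
 \le\frac{20B^2}{\sigma^2\sqrt n}\le\frac{10B^2\eps}{\sigma^3}<\delta.
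\]
Thus $\tau_{\mathrm{EB}}(\eps)\le n$ with probability at least $1-\delta$. \qed

\section{Proof for Online Value Functions}
\label{app:online}

We prove Theorem~\ref{thm:regret}. Fix $u\in(1,2]$ and let
$n=\lfloor u\tau^\star\rfloor$. By Assumption~\ref{ass:width}, as $\eps\to0$,
\[
 \frac{w_n^2}{\eps^2}
 =\frac{\overline\sigma_n^2}{\sigma_\star^2}\cdot
  \frac{g_n}{g_{\tau^\star}}\cdot\frac{\tau^\star}{n}\cdot(1+o_{\Prob}(1)).
\]
The first factor is at most $1+R_n/(n\sigma_\star^2)=1+o(1)$. The second tends to
$1$ and the third to $1/u<1$. Hence
$\Prob(\tau(\eps)\le u\tau^\star)\ge\Prob(w_n\le\eps)\to1$.

Applying this with $u=1+1/j$, choose $\eps_1>\eps_2>\cdots$ tending to zero such
that
\[
 \Prob\bigl(\tau(\eps)>(1+1/j)\,\tau^\star(\eps)\bigr)\le1/j
 \qquad\text{for all }\eps\le\eps_j.
\]
Set $\eta(\eps)=1/j$ for $\eps_{j+1}<\eps\le\eps_j$. Then $\eta(\eps)\to0$, and
$\tau(\eps)\le\tau^\star(1+\eta(\eps))$ with probability tending to one. Adding
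the nonnegative term $2R_{2\tau^\star}/(\sigma_\star^2\tau^\star)$ inside the
parentheses gives the theorem. \qed

\end{document}
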